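\documentclass[12pt]{article}

\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Why is truncated pre-averaged bipower variation \\ asymptotically mixed normal? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the joint stable central limit theorem for truncated pre-averaged bipower variation due to Christensen, Hounyo, and Podolskij (2018). The setting is theirs. An It\^{o} semimartingale is observed with independent symmetric noise, its jump activity index is below one and below each of the powers, and its volatility is a continuous It\^{o} process, which is positive if some power is at most one. We do not take the theorem for continuous prices as given. One elementary inequality removes the jumps, the threshold and the tails of the noise. Stein's equation identifies the centering, and the central limit theorem for 1-dependent variables delivers the stable limit. The proof also dispenses with Cram\'{e}r's condition, needs fewer moments of the noise, and relaxes the lower bound on the threshold exponent.

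\medskip
\noindent \textbf{Keywords}: Bipower variation; jumps; microstructure noise; pre-averaging; stable convergence.
\end{abstract}

\section{Introduction}

Volatility measurement from high-frequency data has to cope with both microstructure noise and price jumps. A standard remedy for the former is pre-averaging (e.g., Jacod, Li, Mykland, Podolskij, and Vetter, 2009), while the latter can be handled by discarding returns above a threshold (e.g., Mancini, 2009). Christensen, Hounyo, and Podolskij (2018), henceforth CHP, apply both devices to bipower variation. Their main result, Theorem 2.1, is a joint stable central limit theorem for the resulting statistics, on which they base a test of whether intraday volatility is purely diurnal.

The closest earlier work is Podolskij and Vetter (2009), whose Theorem 3 covers continuous prices without truncation and is the result that CHP extend. Jing, Liu, and Kong (2014) treat the truncated pre-averaged realized variance. More recently, Christensen, Timmermann, and Veliyev (2026) study pre-averaged bipower variation with serially dependent and heteroskedastic noise, which we do not consider.

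The established route to such results is long, even before jumps are added. The sample is cut into alternating big and small blocks. The big blocks are fed into a stable martingale limit theorem (Jacod and Shiryaev, 2003, Theorem IX.7.28), which requires a check against all bounded martingales orthogonal to the driving Brownian motion, and the ratio of the block lengths is then sent to infinity. For general powers, the centering is identified by an Edgeworth expansion of the pre-averaged noise, which is the origin of Cram\'{e}r's condition.\footnote{The proof of CHP is in an online appendix that is not part of the arXiv version, and we have not consulted it. Our comparison is with the method behind the theorem they extend.}

In this paper, we prove the theorem of CHP without any of these tools. The first step is a scaling inequality, which removes the jumps, the threshold and the large values of the noise at once. It uses only one fractional moment of the jumps. A reader who accepts the result of Podolskij and Vetter (2009) needs nothing else (see Remark \ref{rem:continuous}). The same step makes a direct proof short, because what remains has bounded moments of every order. The centering then follows from a Taylor expansion in Stein's equation. For the limit law, it is enough to treat a deterministic, piecewise constant volatility, where the statistic is a sum of 1-dependent variables.

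Several of the ideas are borrowed. Pathwise inequalities for truncated functions appear in Jacod and Protter (2012). The parity argument that allows us to freeze the volatility is due to Barndorff-Nielsen, Graversen, Jacod, Podolskij, and Shephard (2006). It is known from Hipp (1977) and G\"{o}tze and Hipp (1978) that smooth test functions make Cram\'{e}r's condition unnecessary, and our calculation is a simple case of the method of Stein (1972) and Barbour (1986). The passage from step functions to a random volatility follows the pattern of Corcuera, Nualart, and Woerner (2006), and rests on the notion of stability of R\'{e}nyi (1963). We prove all we need from these sources. Besides textbook probability and stochastic calculus, we quote only Rosenthal's inequality and the central limit theorem for 1-dependent variables.

Section \ref{sec:setup} describes the model and states the theorem. Section \ref{sec:decomposition} reduces it to four lemmas, and Section \ref{sec:conclusion} concludes. The lemmas are proved in Appendix \ref{app:proofs}.

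\section{Theoretical setup} \label{sec:setup}

The theorem of CHP concerns prices that have been deflated by a known diurnal factor $\sigma_{u,t}$. We work directly with the deflated quantities, so our $X$, $\sigma$, $\epsilon$ and $Y$ are their $X^{d}$, $\sigma_{sv}$, $\epsilon^{d}$ and $Y^{d}$.\footnote{The factor is deterministic, continuous and, for the deflation to make sense, positive. Division by it preserves local boundedness of the drift and Assumption (J). Their Assumption (D1) says that the deflated volatility is $\sigma_{sv}$.}

Let $(\Omega, \mathcal{F}, (\mathcal{F}_t)_{t \geq 0}, P)$ carry a two-dimensional Brownian motion $(W,B)$ and a Poisson random measure $\underline{\mu}$ with compensator $\underline{\nu}(\dd s, \dd x) = \dd s \otimes \lambda(\dd x)$, where $\lambda$ is $\sigma$-finite. The log-price is
\begin{equation} \label{eq:X}
X_t = X_0 + \int_0^t a_s \dd s + \int_0^t \sigma_s \dd W_s + \big(\delta 1_{\{|\delta| \leq 1\}}\big) \star (\underline{\mu} - \underline{\nu})_t + \big(\delta 1_{\{|\delta| > 1\}}\big) \star \underline{\mu}_t,
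\end{equation}
where $a$ and $\delta$ are predictable and $a$ is locally bounded.

\medskip
\noindent \textbf{Assumption (V)}: \quad For some adapted c\`{a}dl\`{a}g processes $\tilde{a}$, $\tilde{\sigma}$ and $\tilde{v}$,
\begin{equation*}
\sigma_t = \sigma_0 + \int_0^t \tilde{a}_s \dd s + \int_0^t \tilde{\sigma}_s \dd W_s + \int_0^t \tilde{v}_s \dd B_s.
\end{equation*}

\noindent \textbf{Assumption (V')}: \quad $\sigma_t > 0$ for every $t$.

\medskip
\noindent \textbf{Assumption (J)}: \quad There are stopping times $\tau_m \uparrow \infty$ and deterministic functions $\gamma_m$ such that $|\delta(t,x)| \wedge 1 \leq \gamma_m(x)$ for $t \leq \tau_m$ and $\int \gamma_m^{\beta} \dd \lambda < \infty$ (with $0^0 = 0$).

\subsection{Microstructure noise}

The data are $Y_{t_i} = X_{t_i} + \epsilon_{t_i}$, where $t_i = i/n$ and $i = 0, \ldots, n$.

\medskip
\noindent \textbf{Assumption (N)}: \quad The $\epsilon_t$ are independent of each other and of $(\mathcal{F}_t)_{t \geq 0}$. They are symmetric, have a common variance $\omega^2 > 0$, and satisfy $\sup_t E|\epsilon_t|^{\kappa} < \infty$.

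\subsection{The pre-averaging approach}

Let $g$ be continuous and piecewise $C^1$ on $[0,1]$, with a piecewise Lipschitz derivative, $g(0) = g(1) = 0$ and $g \not\equiv 0$. We extend it by zero and put
\begin{equation*}
\phi_1(u) = \int g'(s) g'(s-u) \dd s, \qquad \phi_2(u) = \int g(s) g(s-u) \dd s, \qquad \psi_j = \phi_j(0).
\end{equation*}
The window length is an integer $k = \theta \sqrt{n} + o(n^{1/4})$, where $\theta > 0$.\footnote{CHP print the remainder as $o(n^{-1/4})$, which is a special case.} The normalized pre-averaged returns of a process $V$ are
\begin{equation*}
\bar{V}_i = n^{1/4} \sum_{j=1}^{k-1} g(j/k) \big( V_{t_{i+j}} - V_{t_{i+j-1}} \big), \qquad i \geq 0.
\end{equation*}
On this scale, the threshold of CHP is $w = \alpha n^{1/4} (k/n)^{\varpi}$, with $\alpha > 0$ and $\varpi \in (0,1/2)$. Write $f_p(x) = |x|^p 1_{\{|x| < w\}}$ and $\mu_p = E|N|^p$, where $N$ is standard normal. The statistic and its target are
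\begin{equation*}
\check{BV}(l,r)^n = \frac{1}{n \mu_l \mu_r} \sum_{i=0}^{n-2k+1} f_l(\bar{Y}_i) f_r(\bar{Y}_{i+k}), \qquad BV(l,r) = \int_0^1 v(\sigma_t)^{\frac{l+r}{2}} \dd t,
\end{equation*}
where $v(c) = \theta \psi_2 c^2 + \psi_1 \omega^2/\theta$.

\subsection{The central limit theorem}

Given two pairs of powers $(l_1,r_1)$ and $(l_2,r_2)$, set $F_j(x,y) = |x|^{l_j} |y|^{r_j} / (\mu_{l_j} \mu_{r_j})$. For $c \in \mathbb{R}$, let $G_c$ be a centered stationary Gaussian process with autocovariance $\theta c^2 \phi_2 + \omega^2 \phi_1/\theta$. We define the $2 \times 2$ matrices
\begin{equation} \label{eq:Sigma}
\begin{split}
\Gamma_{jj'}(c) &= \theta \int_{-2}^{2} \cov \Big( F_j \big( G_c(0), G_c(1) \big), F_{j'} \big( G_c(u), G_c(u+1) \big) \Big) \dd u, \\
\Sigma &= \int_0^1 \Gamma(\sigma_t) \dd t.
\end{split}
\end{equation}
The function $\Gamma$ is continuous, since $G_c$ can be realized as $cG' + G''$ for two fixed independent Gaussian processes.

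\begin{theorem} \label{thm:main}
Let $l_1, r_1, l_2, r_2$ be positive, with minimum $p_{-}$ and maximum $p_{+}$. Let $X$ follow \eqref{eq:X}. Assume (V), (J) for some $\beta \in [0, 1 \wedge p_{-})$, and (N) for some $\kappa > 3 \vee p_{+}$. If $p_{-} \leq 1$, assume also (V'). Suppose that $\varpi \in (0,1/2)$ satisfies
\begin{equation} \label{eq:varpi}
\varpi > \frac{p_{+} - 1}{2(p_{+} - \beta)}.
\end{equation}
Then, as $n \to \infty$,
\begin{equation*}
D_n \equiv n^{1/4} \begin{pmatrix} \check{BV}(l_1,r_1)^n - BV(l_1,r_1) \\ \check{BV}(l_2,r_2)^n - BV(l_2,r_2) \end{pmatrix} \overset{d_s}{\rightarrow} MN(0, \Sigma).
\end{equation*}
That is, $E[\Xi \exp(\ii \bz^{\intercal} D_n)] \to E[\Xi \exp(-\bz^{\intercal} \Sigma \bz/2)]$ for all $\bz \in \mathbb{R}^2$ and all bounded $\mathcal{F}$-measurable $\Xi$.
\end{theorem}

This contains Theorem 2.1 of CHP. Their lower bound on $\varpi$ is the weak form of \eqref{eq:varpi} with $\max_j (l_j + r_j)$ in place of $p_{+}$. It implies \eqref{eq:varpi}, because $\max_j (l_j + r_j) > p_{+}$ and
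\begin{equation} \label{eq:monotone}
p \mapsto \frac{p-1}{2(p-\beta)} = \frac{1}{2} - \frac{1-\beta}{2(p-\beta)} \quad \text{is strictly increasing on } (\beta, \infty).
\end{equation}
Their noise is symmetric and has a moment of order above $3 \vee 2\max_j(l_j + r_j)$. It also has negative moments, which forces $\omega > 0$. Hence (N) holds.\footnote{As usual, we read their moment bound as uniform in $t$, which is automatic for i.i.d.\ deflated noise, and independence from $X$ as independence from the filtration that carries $X$ and its coefficients.} Remark \ref{rem:continuous} shows that their $\Sigma$ is the same as ours.

Neither the negative moments nor Cram\'{e}r's condition is needed in Theorem \ref{thm:main}. For the pairs $(2,2)$ and $(1,1)$ that CHP use in their test, it suffices that $\kappa > 3$, instead of $\kappa > 8$. With $\beta = 1/2$, the bound $\varpi \geq 3/7$ in their theorem becomes $\varpi > 1/3$.

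\section{A decomposition of the estimation error} \label{sec:decomposition}

The conclusion is insensitive to changes of the model on events of arbitrarily small probability. By the usual localization (Jacod and Protter, 2012, Section 4.4.1), we therefore assume that $a$, $\tilde{a}$, $\tilde{\sigma}$ and $\tilde{v}$ are bounded, and that $|\delta(t,x)| \leq \gamma(x)$ for a bounded $\gamma$ with $\int \gamma^{\beta} \dd \lambda < \infty$. We also assume that $\sigma$ stays in a compact interval $K$, where $0 \notin K$ if $p_{-} \leq 1$. The hypotheses survive a small increase of $\beta$, so we take $\beta > 0$. As $\beta < 1$, the compensator in \eqref{eq:X} can be moved into the drift. Thus $X = X_0 + X' + X''$, where
\begin{equation*}
X'_t = \int_0^t b_s \dd s + \int_0^t \sigma_s \dd W_s, \qquad X''_t = \sum_{s \leq t} \Delta X_s,
\end{equation*}
and $b$ is predictable and bounded.

Put $\eta = n^{-1/4}$. We split the noise as well, into $\epsilon'_t = \epsilon_t 1_{\{|\epsilon_t| \leq 1/\eta\}}$ and $\epsilon''_t = \epsilon_t - \epsilon'_t$. Both parts are symmetric. For $c \in K$, let
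\begin{align*}
Z_i &= \bar{X}'_i + \bar{\epsilon}'_i, & \bZ_i &= (Z_i, Z_{i+k}), \\
U_i(c) &= c \bar{W}_i + \bar{\epsilon}'_i, & \bU_i(c) &= \big( U_i(c), U_{i+k}(c) \big),
\end{align*}
and abbreviate $\bU_i = \bU_i(\sigma_{t_i})$. Below, $(l,r,F)$ is either of the triples $(l_j,r_j,F_j)$, and $m_i(c) = E F(\bU_i(c))$. Sums over $i$ run from $0$ to $n-2k+1$. The hypotheses of Theorem \ref{thm:main} are in force in all four lemmas.

The first lemma discards the jumps, the threshold and the large values of the noise.

\begin{lemma} \label{lem:remove}
$\check{BV}(l,r)^n - n^{-1} \sum_i F(\bZ_i) = o_p(\eta)$.
\end{lemma}

Next, we drop the drift and freeze the volatility over each window. Each summand then changes by an amount of order $\eta$, but the leading part of the change is odd and averages out.

\begin{lemma} \label{lem:freeze}
$n^{-1} \sum_i \big( F(\bZ_i) - F(\bU_i) \big) = o_p(\eta)$.
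\end{lemma}

The third lemma says that the means can be computed as if the noise were Gaussian.

\begin{lemma} \label{lem:center}
$n^{-1} \sum_i m_i(\sigma_{t_i}) - BV(l,r) = o_p(\eta)$.
\end{lemma}

The remaining term carries the limit law.

\begin{lemma} \label{lem:clt}
The vector whose two coordinates are $\eta^{3} \sum_i \big( F(\bU_i) - m_i(\sigma_{t_i}) \big)$, for $F = F_1$ and $F = F_2$, converges stably to $MN(0,\Sigma)$.
\end{lemma}

The three expressions in Lemmas \ref{lem:remove} -- \ref{lem:center}, divided by $\eta$, and the one in Lemma \ref{lem:clt} add up to the corresponding coordinate of $D_n$. The lemmas therefore prove Theorem \ref{thm:main}.

\begin{remark} \label{rem:continuous}
The proof of Lemma \ref{lem:remove} also covers the case $X'' = 0$ and $w = \infty$. Hence $\check{BV}(l,r)^n$ differs by $o_p(\eta)$ from the untruncated statistic computed from $X' + \epsilon$. This lemma alone thus reduces the theorem of CHP to that of Podolskij and Vetter (2009). It also shows that \eqref{eq:Sigma} is the asymptotic covariance matrix in the continuous model, which is the matrix in the statement of CHP.
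\end{remark}

\section{Conclusion} \label{sec:conclusion}

We have derived the central limit theorem of CHP, under weaker conditions on the noise and the threshold, from the central limit theorem for 1-dependent variables. The main saving comes from cutting off the noise at the outset, together with the jumps. The argument relies on the independence and symmetry of the noise and on Assumption (V). We have not revisited the results of CHP on the bootstrap or on estimation of the diurnal factor.

\begin{appendices}
\numberwithin{equation}{section}

\section{Proofs} \label{app:proofs}

\subsection{Preliminaries}

Throughout, $n$ is large. Constants $C$ and terms $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform in $i$ and $c \in K$. Note that $n = \eta^{-4}$, $k \asymp \eta^{-2}$ and $w \asymp \eta^{2\varpi - 1}$. We write $E_i$ and $P_i$ for conditioning on $\mathcal{G}_i = \mathcal{F}_{t_i} \vee \sigma(\epsilon_{t_j} : j < i)$. A pre-averaged return with index $i$ is $\mathcal{G}_{i+k}$-measurable, and the random function $\bU_i(\cdot)$ is independent of $\mathcal{G}_i$.

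We use two classical results.
\begin{itemize}
\item[(R)] For independent centered $\xi_j$ and $q \geq 2$,
$E|\sum \xi_j|^q \leq C_q \big[ (\sum E\xi_j^2)^{q/2} + \sum E|\xi_j|^q \big]$ (Rosenthal, 1970).
\item[(C)] Let each row of a triangular array $(T_m)$ be centered and 1-dependent. If $\var(\sum T_m)$ tends to a finite limit $\mathcal{V}$ and $\sum E|T_m|^3 \to 0$, then $\sum T_m \overset{d}{\rightarrow} N(0,\mathcal{V})$. This is trivial for $\mathcal{V} = 0$ and otherwise follows from, e.g., Chen and Shao (2004, Theorem 2.6).
\end{itemize}

Summation by parts gives $\bar{\epsilon}_i = \sum_{j=0}^{k-1} d_j \epsilon_{t_{i+j}}$, where $d_j = n^{1/4} \big( g(\frac{j}{k}) - g(\frac{j+1}{k}) \big) = O(\eta)$. The Riemann sums for $\psi_1$ and $\psi_2$ have error $O(1/k)$. Moreover, $k/\sqrt{n} = \theta + o(\eta)$ and $E(\epsilon''_t)^2 \leq C \eta^{\kappa - 2} = o(\eta)$. Therefore
\begin{equation} \label{eq:variances}
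\var(\bar{W}_i) = \theta \psi_2 + o(\eta), \qquad \var(\bar{\epsilon}'_i) = \psi_1 \omega^2/\theta + o(\eta).
\end{equation}
As $|d_j \epsilon'_t| \leq C$, (R) and the Burkholder--Davis--Gundy inequality yield
\begin{equation} \label{eq:moments}
E_i \big( |\bar{\epsilon}'_i|^q + |\bar{W}_i|^q + |\bar{X}'_i|^q \big) \leq C_q \quad \text{for all } q > 0.
\end{equation}
As $k \eta^{\kappa} \leq C\eta^{\kappa - 2}$, a union bound and (R) yield
\begin{equation} \label{eq:tails}
P_i(\bar{\epsilon}''_i \neq 0) + E_i |\bar{\epsilon}''_i|^{\kappa} \leq C \eta^{\kappa - 2}.
\end{equation}
Since $\beta < 1 \wedge p_{-}$, we also have
\begin{equation} \label{eq:holder}
|F(x) - F(y)| \leq C (1 + |x| + |y|)^C |x-y|^{\beta}, \qquad x, y \in \mathbb{R}^2.
\end{equation}
Finally, if each $\zeta_i$ is square integrable and $\mathcal{G}_{i+2k}$-measurable, then the variables $\zeta_i - E_i \zeta_i$ are orthogonal at lags $2k$ and above. Hence
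\begin{equation} \label{eq:L2}
E \Big( \eta^3 \sum_i (\zeta_i - E_i \zeta_i) \Big)^2 \leq 4k \eta^6 \sum_i E \zeta_i^2 \leq C \max_i E \zeta_i^2.
\end{equation}

\subsection{Proof of Lemma \ref{lem:remove}}

Let $p$ be one of the four powers. For all real $x$, $y$ and $z$,
\begin{equation} \label{eq:key}
\big| f_p(x+y+z) - |x|^p \big| \leq C w^{p-\beta} |y|^{\beta} + C \big( |x|^p + |z|^p \big) 1_{\{|x| > w/2 \text{ or } z \neq 0\}}.
\end{equation}
To see this, scale to $w = 1$ and first let $z = 0$. If $|x| > 1/2$, the left side is at most $1 + |x|^p \leq C|x|^p$. If $|x| \leq 1/2 \leq |y|$, it is at most $1 \leq 2|y|^{\beta}$. Otherwise the truncation is inactive, and it is at most $C|y|^{p \wedge 1} \leq C|y|^{\beta}$. For $z \neq 0$, apply the case just proved with $x+z$ in place of $x$.

We take $(x,y,z) = (Z_i, \bar{X}''_i, \bar{\epsilon}''_i)$, so that $x+y+z = \bar{Y}_i$. By subadditivity of $|\cdot|^{\beta}$,
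\begin{equation*}
w^{p-\beta} E_i |\bar{X}''_i|^{\beta} \leq C w^{p-\beta} \eta^{-\beta} E_i \sum_{t_i < s \leq t_{i+k}} |\Delta X_s|^{\beta} \leq C w^{p-\beta} \eta^{2-\beta} \leq C \eta^{2\varpi(p-\beta) - p + 2}.
\end{equation*}
The last exponent exceeds one by \eqref{eq:varpi} and \eqref{eq:monotone}.

Let $A$ be the event in \eqref{eq:key}. As $w$ grows like a power of $n$, \eqref{eq:moments} and \eqref{eq:tails} give $P_i(A) \leq C\eta^{\kappa-2}$. By H\"{o}lder's inequality and $|z|^p \leq 1 + |z|^{\kappa}$,
\begin{equation*}
E_i \big[ ( |Z_i|^p + |\bar{\epsilon}''_i|^p ) 1_A \big] \leq C_q P_i(A)^{1-1/q} + E_i |\bar{\epsilon}''_i|^{\kappa}.
\end{equation*}
This is $o(\eta)$ for $q$ large enough, because $\kappa > 3$. Thus $e_i(p) \equiv \big| f_p(\bar{Y}_i) - |Z_i|^p \big|$ satisfies $E_i e_i(p) = o(\eta)$, and in particular $E f_p(\bar{Y}_i) \leq C$. Now
\begin{equation*}
\big| f_l(\bar{Y}_i) f_r(\bar{Y}_{i+k}) - |Z_i|^l |Z_{i+k}|^r \big| \leq f_l(\bar{Y}_i) \, e_{i+k}(r) + e_i(l) \, |Z_{i+k}|^r.
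\end{equation*}
Conditioning on $\mathcal{G}_{i+k}$ shows that the right side has mean $o(\eta)$, which proves the lemma. If $X'' = 0$ and $w = \infty$, then \eqref{eq:key} holds trivially without its first term, and the rest is unchanged. \qed

\subsection{Proof of Lemma \ref{lem:freeze}}

For a bounded deterministic $\mathbb{R}^2$-valued step function $\mathbf{g}_i$, made up of the weights $g(j/k)$,
\begin{equation*}
\bZ_i = \bU_i + \eta \bR_i, \qquad \bR_i = \sqrt{n} \int_{t_i}^{t_{i+2k}} \mathbf{g}_i(s) \big[ b_s \dd s + (\sigma_s - \sigma_{t_i}) \dd W_s \big].
\end{equation*}
By (V) and the Burkholder--Davis--Gundy inequality, $\bR_i$ is bounded in every $L^q$. Put $Q_i = (F(\bZ_i) - F(\bU_i))/\eta$. We must show that $n^{-1} \sum_i Q_i \overset{p}{\rightarrow} 0$. By \eqref{eq:holder}, $E(\eta Q_i)^2 \leq C \eta^{2\beta}$. In view of \eqref{eq:L2} with $\zeta_i = \eta Q_i$, it suffices to prove
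\begin{equation} \label{eq:bias}
n^{-1} \sum_i E|E_i Q_i| \to 0.
\end{equation}

\emph{The odd term.} Let $\hat{b}_i$ be the average of $b$ over $[t_i - k/n, t_i]$, with $b_s = 0$ for $s < 0$. Define $\bR'_i$ as $\bR_i$, but with $\hat{b}_i$ in place of $b_s$, and with $\tilde{\sigma}_{t_i}(W_s - W_{t_i}) + \tilde{v}_{t_i}(B_s - B_{t_i})$ in place of $\sigma_s - \sigma_{t_i}$. It is also bounded in every $L^q$. Set $L_i = \nabla F(\bU_i) \cdot \bR'_i$. If $p_{-} \leq 1$, then $\sigma$ is bounded away from zero, and the Gaussian part gives each coordinate of $\bU_i$ a density bounded by $C$. So $L_i$ is defined almost surely in all cases.

Both $Q_i$ and $L_i$ are bounded in $L^q$ for some $q > 1$. Indeed,
\begin{equation*}
\big| |x+y|^p - |x|^p \big| \leq
\begin{cases}
C (|x| + |y|)^{p-1} |y|, & p > 1, \\
|x|^{p-1} |y|, & p \leq 1, \ x \neq 0,
\end{cases}
\end{equation*}
where the second line is the inequality $|u^p - 1| \leq |u - 1|$ at $u = |1 + y/x|$. Apply this to one factor of $F$ at a time. Each term in the resulting bound on $Q_i$, and each term of $L_i$, has at most one factor $|U|^{p-1}$ with $p < 1$, where $U$ is a coordinate of $\bU_i$. By the density bound, this factor is bounded in $L^{q'}$ whenever $q'(1-p) < 1$. The other factors have bounded moments of all orders, and H\"{o}lder's inequality gives the claim.

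Now reverse the signs of the increments of $(W,B)$ after $t_i$ and of the $\epsilon_{t_j}$ with $j \geq i$. This preserves their joint law given $\mathcal{G}_i$, leaves $\bR'_i$ unchanged, and turns $\bU_i$ into $-\bU_i$. As $\nabla F$ is odd, $E_i L_i = 0$.

\emph{The remainder.} By the Cauchy--Schwarz inequality and the It\^{o} isometry,
\begin{equation*}
E|\bR_i - \bR'_i|^2 \leq C\eta^2 + C E \bigg[ \sqrt{n} \int_{t_i}^{t_{i+2k}} \big( |b_s - \hat{b}_i|^2 + |\tilde{\sigma}_s - \tilde{\sigma}_{t_i}|^2 + |\tilde{v}_s - \tilde{v}_{t_i}|^2 \big) \dd s \bigg].
\end{equation*}
Take $i = \lfloor nt \rfloor$ with $t \in (0,1)$. The variable in square brackets is bounded. It tends to zero whenever $t$ is a Lebesgue point of the path of $b$ and a continuity point of $\tilde{\sigma}$ and $\tilde{v}$. By Fubini's theorem, $\bR_i - \bR'_i \to 0$ in $L^2$ for almost every $t$.

The function $F$ is $C^1$ on $\mathbb{R}^2$ if $p_{-} > 1$, and off the axes otherwise. In either case, the laws of the $\bU_i$ are tight in that open set. Since $\bR_i$ is tight, Taylor's formula gives $Q_i - L_i \overset{p}{\rightarrow} 0$ for almost every $t$. The $L^q$ bound upgrades this to convergence in $L^1$. As $E_i L_i = 0$, the left side of \eqref{eq:bias} is at most $\int_0^1 E|Q_{\lfloor nt \rfloor} - L_{\lfloor nt \rfloor}| \dd t$, which tends to zero by dominated convergence. \qed

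\subsection{Proof of Lemma \ref{lem:center}}

It is enough to show that, for each of the four powers,
\begin{equation} \label{eq:mean}
E|U_i(c)|^p = \mu_p v(c)^{p/2} + o(\eta).
\end{equation}
Indeed, $U_i(c)$ and $U_{i+k}(c)$ are independent, so \eqref{eq:mean} gives $m_i(c) = v(c)^{(l+r)/2} + o(\eta)$. The function $v^{(l+r)/2}$ is Lipschitz on $K$, $E|\sigma_t - \sigma_s| \leq C|t-s|^{1/2}$ on $[0,1]$, and only $O(k)$ terms of the Riemann sum are missing. The sum therefore approximates $BV(l,r)$ with an $L^1$ error of $O(\eta^2)$.

Let $\tau^2 = \var(\bar{\epsilon}'_i)$, which has a positive limit. Write $S = \bar{\epsilon}'_i/\tau = \sum_{j=0}^{k-1} \xi_j$, where $\xi_j = d_j \epsilon'_{t_{i+j}}/\tau$. The $\xi_j$ are independent, symmetric and bounded by $C$, and $E|\xi_j|^q \leq C\eta^q$ for $0 < q \leq \kappa$. With $\varphi(x) = E|\tau x + c\bar{W}_i|^p$, the left side of \eqref{eq:mean} is $E\varphi(S)$. By \eqref{eq:variances}, $E\varphi(N) = \mu_p v(c)^{p/2} + o(\eta)$. It remains to compare the two.

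Fix $\rho \in (0,1]$ with $\rho \leq \kappa - 3$, and with $\rho \leq p-1$ if $p > 1$. Call a function $f$ \emph{regular} if
\begin{equation*}
|f(x)| \leq C(1+|x|)^C \quad \text{and} \quad |f(x) - f(y)| \leq C(1+|x|+|y|)^C |x-y|^{\rho}.
\end{equation*}
Sums and products of regular functions are regular. Both $\varphi$ and $\varphi'$ are regular. For $p > 1$, they inherit this from $|x|^p$ and its derivative. For $p \leq 1$, the variance of $c\bar{W}_i$ is bounded away from zero, so we can differentiate its density twice under the integral sign.

Stein's equation $h'(x) - xh(x) = \varphi(x) - E\varphi(N)$ is solved by
\begin{equation*}
h(x) = \int_{-\infty}^{x} \big( \varphi(y) - E\varphi(N) \big) e^{(x^2 - y^2)/2} \dd y = - \int_{x}^{\infty} \big( \varphi(y) - E\varphi(N) \big) e^{(x^2 - y^2)/2} \dd y.
\end{equation*}
Use the first form for $x \leq 0$ and the second for $x \geq 0$. The exponential is then at most $e^{-(y-x)^2/2}$, so $h$ has polynomial growth. By the equation, so does $h'$. Hence $h$ is regular, and then so are $h' = xh + \varphi - E\varphi(N)$ and $h'' = h + xh' + \varphi'$.

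The variable $S_j = S - \xi_j$ is independent of $\xi_j$ and has bounded moments of all orders. We expand around it and use $E\xi_j = E\xi_j^3 = 0$:
\begin{equation*}
E[\xi_j h(S)] = E\xi_j^2 \, Eh'(S_j) + O(\eta^{3+\rho}), \qquad Eh'(S) = Eh'(S_j) + O(\eta^{1+\rho}).
\end{equation*}
Since $\sum_j E\xi_j^2 = 1$ and $E\xi_j^2 = O(\eta^2)$,
\begin{equation*}
E\varphi(S) - E\varphi(N) = \sum_{j=0}^{k-1} \big( E\xi_j^2 \, Eh'(S) - E[\xi_j h(S)] \big) = O(k\eta^{3+\rho}) = o(\eta).
\end{equation*}
This proves \eqref{eq:mean}. \qed

\subsection{Proof of Lemma \ref{lem:clt}}

Fix $\bz \in \mathbb{R}^2$. Put $\Phi = z_1 F_1 + z_2 F_2$ and $H_i(c) = \Phi(\bU_i(c)) - E\Phi(\bU_i(c))$ for $c \in K$. For a path $\mathbf{c} = (c_t)_{t \in [0,1]}$ in $K$, let
\begin{equation*}
M_n(\mathbf{c}) = \eta^3 \sum_i H_i(c_{t_i}), \qquad \mathcal{V}(\mathbf{c}) = \int_0^1 \bz^{\intercal} \Gamma(c_t) \bz \, \dd t.
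\end{equation*}
We have to show that, when $\mathbf{c} = \sigma$,
\begin{equation} \label{eq:stable}
E\big[ \Xi e^{\ii M_n(\mathbf{c})} \big] \to E\big[ \Xi e^{-\mathcal{V}(\mathbf{c})/2} \big] \quad \text{for all bounded } \mathcal{F}\text{-measurable } \Xi.
\end{equation}

\emph{Deterministic volatility.} Let $\mathbf{c}$ be a deterministic step function. Write $H_i = H_i(c_{t_i})$, with $H_i = 0$ outside the range of summation. As $H_i$ and $H_j$ are independent for $|i-j| \geq 2k$,
\begin{equation*}
\var M_n(\mathbf{c}) = \frac{k}{\sqrt{n}} \int_0^1 \int_{-2}^{2} E[H_i H_j] \, \dd u \, \dd t, \qquad \text{where } i = \lfloor nt \rfloor, \ j = i + \lfloor ku \rfloor.
\end{equation*}
Fix $u$ and a point $t \in (0,1)$ near which $\mathbf{c}$ equals a constant $c$. The covariances of the vector $(\bU_i(c), \bU_j(c))$ are Riemann sums, which converge to those of $(G_c(0), G_c(1), G_c(u), G_c(u+1))$. Its Brownian part is Gaussian, and its noise part is a sum of $O(k)$ independent terms with third absolute moments $O(\eta^3)$. By Lyapunov's theorem, it converges in law to that Gaussian vector. By \eqref{eq:moments}, $E[H_i H_j]$ is bounded and converges to the corresponding Gaussian covariance. Hence $\var M_n(\mathbf{c}) \to \mathcal{V}(\mathbf{c})$.

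Let $\Lambda = \int \chi \, \dd W$, where $\chi$ is a deterministic step function supported in $[0,1]$. Under $(W,\epsilon) \mapsto (-W,-\epsilon)$, $M_n(\mathbf{c})$ is even and $\Lambda$ is odd, so they are uncorrelated. Also, $M_n(\mathbf{c}) + \Lambda$ is the sum of the $O(\eta^{-2})$ variables
\begin{equation*}
T_m = \sum_{2km \leq i < 2k(m+1)} \Big( \eta^3 H_i + \int_{t_i}^{t_{i+1}} \chi \, \dd W \Big), \qquad 0 \leq m \leq \frac{n}{2k}.
\end{equation*}
These are centered and 1-dependent, and $\|T_m\|_3 \leq C(k\eta^3 + \sqrt{k/n}) \leq C\eta$. By (C), $M_n(\mathbf{c}) + \Lambda \overset{d}{\rightarrow} N(0, \mathcal{V}(\mathbf{c}) + \var \Lambda)$. This gives \eqref{eq:stable} for $\Xi = e^{\ii\Lambda}$.

Next, let $\Xi = e^{\ii\Lambda} \Xi'$, where $\Xi'$ is a bounded function of finitely many $\epsilon_t$. Only $O(k)$ of the $H_i$ involve these variables. Deleting them changes $M_n(\mathbf{c})$ by $O(\eta)$ in $L^1$ and makes $M_n(\mathbf{c}) + \Lambda$ independent of $\Xi'$, so \eqref{eq:stable} holds again. Such products span a dense subspace of $L^1(\mathcal{H})$, where $\mathcal{H}$ is generated by $(W_t, \epsilon_t)_{t \leq 1}$. As $M_n(\mathbf{c})$ is $\mathcal{H}$-measurable, conditioning on $\mathcal{H}$ yields \eqref{eq:stable} for every $\Xi$.

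\emph{Random volatility.} For $t \in [0,1]$, let $\sigma^{(m)}_t$ be $\sigma_{\lfloor mt \rfloor/m}$ rounded to a finite $1/m$-net of $K$. This process is adapted and has finitely many possible paths $\mathbf{c}$. Apply the previous step to $\Xi 1_{\{\sigma^{(m)} = \mathbf{c}\}}$ and sum over these paths. This proves \eqref{eq:stable} for $\sigma^{(m)}$.

The random function $H_i(\cdot)$ is centered and independent of $\mathcal{G}_i$. By \eqref{eq:moments} and \eqref{eq:holder}, it satisfies $E|H_i(c) - H_i(c')|^2 \leq C|c-c'|^{2\beta}$. Thus \eqref{eq:L2}, with $\zeta_i = H_i(\sigma_{t_i}) - H_i(\sigma^{(m)}_{t_i})$ and $E_i \zeta_i = 0$, gives
\begin{equation*}
E\big| M_n(\sigma) - M_n(\sigma^{(m)}) \big|^2 \leq C \sup_{t \leq 1} E\big|\sigma_t - \sigma^{(m)}_t\big|^{2\beta} \leq C m^{-\beta},
\end{equation*}
uniformly in $n$. Finally, $\mathcal{V}(\sigma^{(m)}) \to \mathcal{V}(\sigma)$ boundedly, since $\Gamma$ and $\sigma$ are continuous. Letting $n \to \infty$ and then $m \to \infty$ proves \eqref{eq:stable} for $\sigma$. \qed

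\end{appendices}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Barbour, A. D., 1986, ``Asymptotic expansions based on smooth functions in the central limit theorem,'' \emph{Probability Theory and Related Fields}, 72, 289--303.

\item Barndorff-Nielsen, O. E., S. E. Graversen, J. Jacod, M. Podolskij, and N. Shephard, 2006, ``A central limit theorem for realised power and bipower variations of continuous semimartingales,'' in \emph{From Stochastic Calculus to Mathematical Finance}, Springer, 33--68.

\item Chen, L. H. Y., and Q.-M. Shao, 2004, ``Normal approximation under local dependence,'' \emph{Annals of Probability}, 32, 1985--2028.

\item Christensen, K., U. Hounyo, and M. Podolskij, 2018, ``Is the diurnal pattern sufficient to explain intraday variation in volatility? A nonparametric assessment,'' \emph{Journal of Econometrics}, 205, 336--362; arXiv:2601.16613.

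\item Christensen, K., A. Timmermann, and B. Veliyev, 2026, ``Warp speed price moves: Jumps after earnings announcements,'' arXiv:2601.08962.

\item Corcuera, J. M., D. Nualart, and J. H. C. Woerner, 2006, ``Power variation of some integral fractional processes,'' \emph{Bernoulli}, 12, 713--735.

\item G\"{o}tze, F., and C. Hipp, 1978, ``Asymptotic expansions in the central limit theorem under moment conditions,'' \emph{Zeitschrift f\"{u}r Wahrscheinlichkeitstheorie und verwandte Gebiete}, 42, 67--87.

\item Hipp, C., 1977, ``Edgeworth expansions for integrals of smooth functions,'' \emph{Annals of Probability}, 5, 1004--1011.

\item Jacod, J., Y. Li, P. A. Mykland, M. Podolskij, and M. Vetter, 2009, ``Microstructure noise in the continuous case: The pre-averaging approach,'' \emph{Stochastic Processes and their Applications}, 119, 2249--2276.

\item Jacod, J., and P. Protter, 2012, \emph{Discretization of Processes}, Springer.

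\item Jacod, J., and A. N. Shiryaev, 2003, \emph{Limit Theorems for Stochastic Processes}, 2nd edition, Springer.

\item Jing, B.-Y., Z. Liu, and X.-B. Kong, 2014, ``On the estimation of integrated volatility with jumps and microstructure noise,'' \emph{Journal of Business and Economic Statistics}, 32, 457--467.

\item Mancini, C., 2009, ``Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps,'' \emph{Scandinavian Journal of Statistics}, 36, 270--296.

\item Podolskij, M., and M. Vetter, 2009, ``Bipower-type estimation in a noisy diffusion setting,'' \emph{Stochastic Processes and their Applications}, 119, 2803--2831.

\item R\'{e}nyi, A., 1963, ``On stable sequences of events,'' \emph{Sankhy\={a}, Series A}, 25, 293--302.

\item Rosenthal, H. P., 1970, ``On the subspaces of $L^p$ ($p > 2$) spanned by sequences of independent random variables,'' \emph{Israel Journal of Mathematics}, 8, 273--303.

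\item Stein, C., 1972, ``A bound for the error in the normal approximation to the distribution of a sum of dependent random variables,'' \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, 2, 583--602.

\end{list}

\end{document}
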